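# Path Defense in Dynamic Defender-Attacker Blotto Games (dDAB) When Sensing Degrades with Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the dynamic Defender-Attacker Blotto game, three defenders per attacker can hold a shortest path of any length against an equally fast opponent whose position is known exactly. With exact sensing up to $k$ hops from the path, the required density falls like $1/k$. We show that both facts fail in the worst case once the localization error grows without bound with range, however slowly. Suppose an attacker $h$ hops from the path is located only to within a set of diameter $w(h)$. For every nondecreasing $w$, we determine the exact worst-case force ratio for a path on $n$ nodes. The lower bound uses a single unsplit attacker on a grid. The matching strategy works in every undirected graph, provided that the defender can tell attacking groups apart if the attacker splits. For $w(h)=\varepsilon h+O(1)$ the ratio is $\Theta(n^\alpha)$, where $\alpha=\log 2/\log(2+4/\varepsilon)$ is the dimension of a Cantor set. The ratio is sublinear in $n$ if and only if $\sum_h 1/(h+w(h))$ diverges.

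## I. Introduction

Teams of mobile robots may be asked to hold a road, a border or a supply line against an opponent who moves as freely as they do. Whoever fields such a team must divide a budget between robots and sensors, and so needs to know how much force a given amount of information can replace.

Colonel Blotto games [1] describe the allocation of forces among contested sites in a single round. The dynamic Defender-Attacker Blotto (dDAB) game [2] puts the sites on a graph and lets both sides move one hop per turn. Guan et al. [3] characterize its safe states under full observation, and [4] considers paths and perimeters. Our starting point is the work of Chen et al. [5], where the defender protects a shortest path on $n$ nodes and sees only the assets within $k$ hops of it. They prove that the worst-case ratio of defender to attacker assets is

$$3\left\lfloor \frac{n}{2k+3}\right\rfloor+\min\{n \bmod (2k+3),\,3\}. \tag{1}$$

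The requirement thus falls like $1/k$ until it reaches 3.

Formula (1) is tight in its model, in which every detected asset is located exactly. Real sensors resolve distant objects less well than near ones. This might seem harmless, since a distant attacker leaves time to correct a mistake. However, against an equally fast attacker, a defender that steps the wrong way may never make up the lost ground.

Related effects are known for a single pursuer. Rote [6] shows that bounded position errors let an equally fast evader in the plane open an unbounded lead. Klein and Suri [7] study errors proportional to distance, observe that latency produces such errors, and construct branching routes that the pursuer cannot distinguish. Those works bound the distance between two agents. Work on guard games [8] and the spy game [9] counts guards, but assumes exact observations. To our knowledge, the number of defenders needed under range-dependent error has not been determined.

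In this work, we determine that number in the worst case for every nondecreasing error profile. It equals the largest size of a set of targets obeying a simple spacing rule, and (1) is the case in which the error jumps from zero to infinity. The lower bound needs only an unsplit attacker. The upper bound allows splitting when the groups are tracked separately. It follows that the constant force and the $1/k$ law of [5] extend to bounded errors and no further. It also follows that exact reports which travel $c>1$ times faster than the robots raise the worst-case ratio against an unsplit attacker from 3 to $\Theta(n^{\log 2/\log(2c)})$.

## II. Problem Formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite connected undirected graph with distance $d$. The defender protects a path $\mathcal P=(p_1,\dots,p_n)$ with $n\ge3$.

**Assumption 1.** $\mathcal P$ is a shortest path, so that $d(p_i,p_j)=|i-j|$.

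The defender and the attacker hold divisible amounts $X$ and $Y$ of assets. Their allocations over $\mathcal V$ at time $t$ are $x(t)$ and $y(t)$. In one move, each asset stays in place or crosses one edge.

The order of play follows [5]. The attacker picks $y(0)$, and the defender picks $x(0)$ after its first observation. At each $t\geq0$, the defender moves to $x(t+1)$ using all observations through time $t$. The attacker sees this move and then moves to $y(t+1)$. The attacker wins if $y_p(t)>x_p(t)$ for some time $t$ and some $p\in\mathcal P$.

The *range* of a node is $d^*(v)=\min_i d(v,p_i)$, and the range of a set is $d^*(R)=\min_{v\in R}d^*(v)$. A *resolution profile* is a nondecreasing function
$$w:\{0,1,2,\dots\}\to\{0,1,2,\dots\}\cup\{\infty\}.$$
At every time, the sensor gives a *report* for an attacker at $v$, which is a set $R\ni v$. The sensor *obeys* $w$ if every report satisfies

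$$\max_{u,u'\in R}d(u,u')\le w(d^*(R)). \tag{2}$$

Subject to (2), reports may be chosen adversarially. A sensing horizon $k$ corresponds to $w(h)=0$ for $h\le k$ and $w(h)=\infty$ for $h>k$.

**Assumption 2.** The attacker's assets form finitely many groups, each on one node, and a group may divide into finitely many subgroups at each move. The defender receives the size, the parent group and a report for every group.

This assumption is automatic for an attacker that never splits. It is used only for the upper bound.

### A. Properties of Evasive Sets

Let $Z$ be a finite set of integers, thought of as indices of targets, and let $h\ge0$. Cut $Z$ between every two consecutive elements that differ by more than $2h$. We call the pieces the *$h$-clusters* of $Z$. The 0-clusters are singletons, and each $h$-cluster is a union of $(h-1)$-clusters. Write $\operatorname{diam}K=\max K-\min K$.

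We call $Z$ *evasive* if

$$\operatorname{diam}K\le 2h+w(h)\quad\text{for every }h\ge1\text{ and every $h$-cluster }K. \tag{3}$$

The bound in (3) is the width of the stretch of path that an attacker reported at range $h$ can threaten. Translates and subsets of evasive sets are evasive. For linear $w$, these sets resemble the hierarchically separated subsets used in metric Ramsey theory [10].

Let $N_w(\ell)$ be the largest size of an evasive subset of $\{1,\dots,\ell\}$, with $N_w(\ell)=0$ for $\ell\le0$. We drop the subscript when $w$ is fixed.

**Lemma 1.** If $\ell_1,\ell_2,h\ge1$ and $\ell_1+\ell_2\le w(h)+3$, then
$$N(\ell_1+\ell_2+2h-2)\ge N(\ell_1)+N(\ell_2).$$

*Proof.* Place largest evasive sets in the first $\ell_1$ and the last $\ell_2$ of the available positions. They are at least $2h-1$ apart. For $h'<h$, every $h'$-cluster of the union is therefore an $h'$-cluster of one part. For $h'\ge h$, the whole union has diameter at most $\ell_1+\ell_2+2h-3\le 2h+w(h)\le2h'+w(h')$. ∎

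To evaluate $N$, let $m_j$ be the least $\ell$ with $N(\ell)\ge j$, or $\infty$ if there is none. Deleting the largest element of a set shows that $m_{j+1}\ge m_j+1$. Define
$$\kappa(u)=|\{h\ge1: w(h)+3<u\}|,\qquad \Psi(u)=u+2\kappa(u),\qquad\Psi(\infty)=\infty .$$

**Lemma 2.** We have $m_1=1$ and, for $j\ge2$,

$$m_j=\Psi\Big(\min_{0<i<j}(m_i+m_{j-i})\Big). \tag{4}$$

*Proof.* Let $u=m_i+m_{j-i}$ and suppose $\Psi(u)<\infty$. Lemma 1 with $h=\kappa(u)+1$ gives $m_j\le\Psi(u)$.

Conversely, suppose $m_j<\infty$, and take an evasive set $Z$ of size $j$ with $\operatorname{diam}Z=m_j-1$. Cut it at a largest gap $\Delta$ and put $h=\lceil\Delta/2\rceil$. The two sides have $i$ and $j-i$ elements, and they span $\ell_1\ge m_i$ and $\ell_2\ge m_{j-i}$ positions. Since $Z$ is a single $h$-cluster,
$$\ell_1+\ell_2+2h-2\le \ell_1+\ell_2+\Delta-1=m_j\le 2h+w(h)+1.$$
Hence $\kappa(\ell_1+\ell_2)\le h-1$ and $m_j\ge\Psi(\ell_1+\ell_2)$. The claim follows because $\Psi$ is nondecreasing. ∎

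## III. Main Results

Our first result identifies the worst-case force ratio. The *king's grid* has nodes $(i,h)$ with column $1\le i\le n$ and row $0\le h\le n$. Two nodes are adjacent when both coordinates differ by at most one. Its bottom row satisfies Assumption 1.

**Theorem 1.** Let $w$ be any resolution profile.

1. Under Assumptions 1 and 2, $X\ge N_w(n)Y$ suffices to defend $\mathcal P$ forever, in every graph and with every sensor that obeys $w$.
2. Let $\mathcal P$ be the bottom row of the king's grid. There is a fixed partition of the nodes into cells such that reporting the attacker's cell obeys $w$ and the following holds. An unsplit attacker that follows a suitable random route wins with probability at least $1-X/(N_w(n)Y)$ against every defender policy. The policy may be randomized and may know the graph, the partition and the attacker's starting node.

In particular, $X\ge N_w(n)Y$ is necessary in the worst case.

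For a sensing horizon $k$, we have $\kappa(u)=0$ when $u\le3$ and $\kappa(u)=k$ otherwise. Induction in (4) gives $m_j=j+2k(\lceil j/3\rceil-1)$, with the minimum attained at $i=3$ when $j\geq 4$. Inverting this sequence yields exactly (1).

The second result describes the other profiles. We use the convention $1/\infty=0$.

**Theorem 2.** Fix a resolution profile $w$.

- **(a)** $N_w(n)$ is bounded in $n$ if and only if $w$ is bounded.
- **(b)** If $\sum_{h\ge1}1/(h+w(h))<\infty$, then $N_w(n)=\Theta(n)$. Otherwise $N_w(n)=o(n)$.
- **(c)** If $w(h)=\varepsilon h+O(1)$ with $\varepsilon>0$, then
$$N_w(n)=\Theta(n^\alpha),\qquad \alpha=\frac{\log2}{\log(2+4/\varepsilon)}.$$
- **(d)** If $w(h)=\lfloor h^\beta\rfloor$ with $0<\beta<1$, then $N_w(n)=\Theta\big((\log n)^{\log2/\log(1/\beta)}\big)$.
- **(e)** Let $w_k$ equal $w$ up to range $k$ and $\infty$ beyond it. For $1\le k\le n$,
$$\frac{n}{4k}N_w(k)\le N_{w_k}(n)\le\frac{2n}{k}N_w(k).$$

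By (a) and (e), the $1/k$ law holds precisely for bounded $w$. By (c) and (e), proportional error replaces it with $\Theta(n/k^{1-\alpha})$. The exponent $\alpha$ is the dimension of the Cantor set obtained by repeatedly keeping two end pieces of relative length $\varepsilon/(2\varepsilon+4)$. Even $\varepsilon=0.1$ gives $\alpha\approx0.185$.

Part (b) marks where unlimited range stops paying off. With $w(h)=\lfloor h^{1.01}\rfloor$, a sensor that covers the whole graph saves only a constant factor over garrisoning every node.

The same exponents arise with no tailored partition, from latency alone.

**Corollary 1.** Let Assumption 1 hold, and let the attacker be unsplit with a known starting node. Suppose its exact position $v_\tau$ reaches the defender, with a time stamp, at time $\tau+\lfloor d^*(v_\tau)/c\rfloor$, where $c>1$. Set $w(0)=0$ and $w(h)=2\lfloor(h-1)/(c-1)\rfloor$ for $h\ge1$. Then $X\ge N_w(n)Y$ is sufficient in every graph and necessary in the king's grid, and
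$$N_w(n)=\Theta\big(n^{\log2/\log(2c)}\big).$$

## IV. Proof of Theorem 1

Subsection IV-A defends against one unsplit unit of attacking assets, and IV-B proves the lower bound. Subsection IV-C handles splitting, and IV-D proves Corollary 1.

### A. Sufficient Algorithm

Let the attacker occupy $v_t$ at time $t$, with report $R_t$. We use the projection from the path-guarding argument of Aigner and Fromme [11]:
$$\sigma(v)=\min\{n,\,1+d(p_1,v)\}.$$
It changes by at most one along an edge, and $\sigma(p_i)=i$.

The defender keeps three integers:

$$\begin{aligned}
L_t&=\max\{L_{t-1}-1,\ \min\sigma(R_t)\},\\
U_t&=\min\{U_{t-1}+1,\ \max\sigma(R_t)\},\\
h_t&=\max\{h_{t-1}-1,\ d^*(R_t),\ 1\}.
\end{aligned}\tag{5}$$

At $t=0$, the terms with index $t-1$ are omitted. Induction gives the first two of the following relations, and (2) gives the third:

$$L_t\le\sigma(v_t)\le U_t,\qquad h_t\le\max\{1,d^*(v_t)\},\qquad U_t-L_t\le w(h_t). \tag{6}$$

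We now assign a demand to every integer interval $[a,b]$ with $a\leq b$. Put
$$a'=a+h_t-1,\quad b'=b-h_t+1,\quad \lambda_t=L_t-h_t,\quad\rho_t=U_t+h_t .$$
No defender outside $[a,b]$ can reach $[a',b']$ in $h_t-1$ moves. The interval $[\lambda_t,\rho_t]$ contains every target that the attacker can reach in $h_t$ moves. Define

$$\begin{aligned}
\ell_t[a,b]&=1+\min\{b'-a',\ b'-\lambda_t,\ b'-1,\ \rho_t-a',\ n-a',\ n-1\},\\
q_t[a,b]&=N(\ell_t[a,b]).
\end{aligned}\tag{7}$$

The quantity $\ell_t$ estimates the overlap of $[a',b']$, $[\lambda_t,\rho_t]$ and $[1,n]$. We leave out the differences $\rho_t-\lambda_t$, $\rho_t-1$ and $n-\lambda_t$, because they can grow when the attacker retreats.

From (7), $q_t$ is monotone under inclusion and is at most $N(n)$. It vanishes when $b\le0$, and it equals $N(n)$ when $-a$ and $b$ are large.

**Lemma 3.** The demands have the following properties.

1. If $d(v_t,p_z)\le1$, then $q_t[z,z]\ge1$.
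2. For $t\ge1$, $q_t[a,b]\le q_{t-1}[a-1,b+1]$.
3. For $a\le e<b$, $q_t[a,e]+q_t[e+1,b]\le q_t[a,b]$.

*Proof.* For the first property, (6) gives $h_t=1$ and $\lambda_t\le z\le\rho_t$. Thus $a'=b'=z$, and all six differences in (7) are nonnegative.

For the second, pass from $[a-1,b+1]$ at time $t-1$ to $[a,b]$ at time $t$. By (5), $b'$ does not increase and $a'$ does not decrease. Also by (5), neither $b'-\lambda_t=b-L_t+1$ nor $\rho_t-a'=U_t-a+1$ increases. So no difference in (7) increases.

For the third, write $h=h_t$, $\ell_1=\ell_t[a,e]$ and $\ell_2=\ell_t[e+1,b]$. If either of $\ell_1,\ell_2$ is nonpositive, monotonicity suffices. Otherwise, let $a',b'$ refer to $[a,b]$. For every $\lambda\in\{a',\lambda_t,1\}$ and every $\rho\in\{b',\rho_t,n\}$, definition (7) gives
$$\ell_1\le1+(e-h+1)-\lambda,\qquad \ell_2\le1+\rho-(e+h).$$
Adding these inequalities yields

$$1+\rho-\lambda\ge\ell_1+\ell_2+2h-2. \tag{8}$$

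Six of these nine choices appear in (7), so $\ell_t[a,b]\ge\ell_1+\ell_2+2h-2$. The choice $(\lambda_t,\rho_t)$ in (8), together with (6), gives
$$\ell_1+\ell_2\le U_t-L_t+3\le w(h)+3.$$
Lemma 1 now applies. ∎

The defender simulates $N(n)$ tokens on the integer line, where $F_t(b)$ is the number of tokens at positions at most $b$. The update below is the usual longest-path solution of a system of difference constraints.

**Defender Initialization:** Set $F_0(b)=\max_{a\le b}q_0[a,b]$.

**Defender Strategy:** For $t\ge1$, update (5) and set

$$F_t(b)=\max_{a\le b+1}\{F_{t-1}(a-2)+q_t[a,b]\}, \tag{9}$$

where the empty interval has demand $q_t[b+1,b]=0$.

**Lemma 4.** Each $F_t$ describes a placement of $N(n)$ tokens, with at least $q_t[a,b]$ tokens in every interval $[a,b]$. The $j$th token from the left moves by at most one between consecutive times.

*Proof.* The function $F_0$ is integer valued and rises from $0$ to $N(n)$. Lemma 3(3) gives $F_0(b)\ge F_0(a-1)+q_0[a,b]$.

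Suppose the claim holds at time $t-1$. By Lemma 3(2),
$$q_t[a,b]\le F_{t-1}(b+1)-F_{t-1}(a-2)\qquad(a\le b).$$
This bound and the term $a=b+1$ of (9) give

$$F_{t-1}(b-1)\le F_t(b)\le F_{t-1}(b+1). \tag{10}$$

Given $a\le b$, let $a_0\le a$ attain the maximum that defines $F_t(a-1)$. Lemma 3(3) gives
$$F_t(a-1)+q_t[a,b]\le F_{t-1}(a_0-2)+q_t[a_0,b]\le F_t(b).$$
So $F_t$ is nondecreasing and meets all demands. By (10), it rises from $0$ to $N(n)$, and the position $\min\{b:F_t(b)\ge j\}$ of the $j$th token changes by at most one. ∎

To form $x(t+1)$, place one unit on $p_i$ for each token of $F_t$, where $i$ is the point of $[1,n]$ nearest to the token. Take $x(0)=x(1)$. These moves are legal by Lemma 4.

If $v_{t+1}=p_z$, then $d(v_t,p_z)\le1$, so Lemmas 3(1) and 4 put a unit on $p_z$ at time $t+1$. The same reasoning covers time 0. Hence $N(n)$ units defend against one unsplit unit.

### B. Necessary Defender Assets

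Fix an evasive set $Z\subseteq\{1,\dots,n\}$ of size $N(n)$. For a cluster $K$ of any level, let
$$f_K(h)=\min\{\min K+h,\ \max K-h\}.$$
For $z\in Z$, define
$$r_z(h)=\max\Big\{1,\ \max_{K\ni z}f_K(h)\Big\},$$
where $K$ runs over the clusters of all levels that contain $z$.

Each $r_z$ takes values in $[1,n]$ and changes by at most one when $h$ does. Also $r_z(0)=z$, since $\{z\}$ is a cluster. On *route $z$*, all $Y$ attacking assets occupy $(r_z(h),h)$ at time $n-h$, for $h=n,\dots,0$. This is a legal walk that reaches $p_z$ at time $n$.

**Lemma 5.** If $z,z'$ lie in a common cluster $K$ of any level, then for every $h$,
$$|r_z(h)-r_{z'}(h)|\le\max\{0,\operatorname{diam}K-2h\}.$$

*Proof.* Let $M$ be the maximum of 1 and the numbers $f_{K'}(h)$ over clusters $K'\supseteq K$. Then $M\ge f_K(h)$. Every other cluster $K'$ containing $z$ lies inside $K$, so $f_{K'}(h)\le\max K-h$. Therefore
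$$0\le r_z(h)-M\le \max K-h-f_K(h)=\max\{0,\operatorname{diam}K-2h\}.$$
The same bounds hold for $z'$. ∎

The set $Z$ is a single $n$-cluster of diameter less than $2n$. By Lemma 5, all routes start at the same node.

For $1\le h\le n$ and each $h$-cluster $K$, form the cell $\{(r_z(h),h):z\in K\}$. It has range $h$, and its diameter is at most $w(h)$ by Lemma 5 and (3). These cells are disjoint, because $|r_z(h)-z|\le h$ and distinct $h$-clusters are more than $2h$ apart. Make every remaining node a cell by itself. The resulting sensor obeys $w$.

Two targets in one $h$-cluster also share a cluster at every higher level. The sensor therefore has the following property.

$(\ast)$ *For $1\le h\le n$ and every $h$-cluster $K$, the observations through time $n-h$ are the same on all routes $z\in K$.*

**Lemma 6.** Fix a deterministic policy, and let $\mu_z$ be the amount that it has on $p_z$ at time $n$ against route $z$. If $(\ast)$ holds, then $\sum_{z\in Z}\mu_z\le X$.

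*Proof.* By $(\ast)$, the allocation $x(n-h+1)$ is the same for all routes in an $h$-cluster $K$. We show by induction on $h$ that it has at least $\sum_{z\in K}\mu_z$ assets in the columns
$$\min K-(h-1),\ \dots,\ \max K+(h-1).$$

For $h=1$, the common allocation $x(n)$ has $\mu_z$ on $p_z$ for each $z\in K$.

For $h\ge2$, consider an $(h-1)$-cluster $K'\subseteq K$. On its routes, the allocation at time $n-h+2$ has at least $\sum_{z\in K'}\mu_z$ assets in the columns from $\min K'-(h-2)$ to $\max K'+(h-2)$. An asset moves by at most one column per step. So the common allocation at time $n-h+1$ has at least that amount in the columns from $\min K'-(h-1)$ to $\max K'+(h-1)$.

These ranges of columns are disjoint for different $K'$, since $(h-1)$-clusters are more than $2(h-1)$ apart. Summing over $K'$ completes the induction. The case $h=n$, $K=Z$ proves the lemma. ∎

At most $X/Y$ targets can therefore have $\mu_z\ge Y$. An attacker that chooses $z\in Z$ uniformly is stopped with probability at most $X/(N(n)Y)$. For a randomized policy, condition on its random choices. This proves Theorem 1(2).

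### C. Extension to Split Attackers

We use superposition, as in [3], [5]. For each attacking group of size $\mu$, the defender runs the strategy of IV-A with tokens of size $\mu$. When a group divides, each subgroup inherits the state (5) and its proportional share of every token.

Assumption 2 ensures that each copy of the strategy receives valid reports of one legal walk. Every group on a path node is thus met there by its own share of defenders. The total used is $N(n)Y$, and any surplus stays on $p_1$. This proves Theorem 1(1). ∎

### D. Delayed Reports

We now prove Corollary 1. For sufficiency, let $v_\tau$ be the most recent position known at time $t$, and put $\delta=t-\tau$. If $\delta=0$, use the report $\{v_t\}$.

Otherwise $v_{\tau+1}$ has not yet been delivered, which forces $d^*(v_{\tau+1})\ge c\delta$. Hence $d^*(v_t)\ge(c-1)\delta+1$, and $v_t$ belongs to
$$R_t=\{v: d(v,v_\tau)\le\delta,\ d^*(v)\ge(c-1)\delta+1\}.$$
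This set has diameter at most $2\delta\le w(d^*(R_t))$, so IV-A applies.

For necessity, use the routes of IV-B. When the attacker is in row $h\ge1$, its position in row $h'\ge h$ has been delivered exactly when $\lfloor h'/c\rfloor\le h'-h$. This is equivalent to $h-1<(c-1)(h'-h+1)$, and hence to $2h'\ge2h+w(h)$. By (3) and Lemma 5, all routes of an $h$-cluster coincide in such a row. The starting node and the delivery times are also common to all routes. So $(\ast)$ holds and Lemma 6 applies.

The growth rate is Theorem 2(c) with $\varepsilon=2/(c-1)$. ∎

## V. Proof of Theorem 2

Define $a_0=1$ and $a_{i+1}=\Psi(2a_i)$. By (4), $m_{2^i}\le a_i$.

**Part (a).** If $w\le W$, then $\kappa(u)=\infty$ for $u>W+3$. Since $m_i\ge i$, (4) gives $m_{W+4}=\infty$, so $N\le W+3$. If $w$ is unbounded, then $\kappa$ is finite everywhere, and so is every $m_j$.

**Part (b).** Suppose first that the series converges. Then $w$ is unbounded, so each $\kappa_i=\kappa(2a_i)$ is finite, and
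$$\frac{a_{i+1}}{2a_i}=\prod_{h=1}^{\kappa_i}\Big(1+\frac1{a_i+h-1}\Big).$$
Fix $h$, and let $i$ be the first index with $\kappa_i\ge h$, if one exists. Then $2a_i>w(h)+3$, so $s=a_i+h-1$ exceeds $(h+w(h))/2$. Moreover $a_{i+1}\ge2s$, and the sequence at least doubles at each later step.

The factors with this value of $h$ therefore contribute at most $2/s\le4/(h+w(h))$ to the logarithm of the product over all $i$. Summing over $h$ gives $a_i=O(2^i)$. Hence $N(n)=\Omega(n)$, and trivially $N(n)\le n$.

Now suppose that the series diverges, and let $Z\subseteq\{1,\dots,n\}$ be evasive. Let $V_h$ count the integers within distance $h$ of $Z$, and let $\nu_h$ count the $h$-clusters.

Each $h$-cluster $K$ supplies two points at distance exactly $h$ from $Z$, namely $\min K-h$ and $\max K+h$, and all these points are distinct. So $V_h-V_{h-1}\ge2\nu_h$ for $h\geq1$. By (3),
$$V_h\le\nu_h(4h+w(h)+1)\le5\nu_h(h+w(h)).$$
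Thus $V_{h-1}\le V_h\big(1-\tfrac{2}{5(h+w(h))}\big)$. Since $V_0=|Z|$ and $V_n\le3n$,
$$|Z|\le3n\exp\Big(-\frac25\sum_{h=1}^n\frac1{h+w(h)}\Big)=o(n).$$

**Part (c).** Put $\theta=1+2/\varepsilon$ and $\gamma=1/\alpha>1$, so that $2^\gamma=2\theta$. Since $\kappa(u)=u/\varepsilon+O(1)$, there is a positive integer $C$ with $|\Psi(u)-\theta u|\le C$ for all $u\geq1$. Then $a_{i+1}+C\le2\theta(a_i+C)$, which gives $m_j=O(j^\gamma)$.

For the reverse bound, choose $j_0>2C$ such that $\theta(j-C)^\gamma\ge j^\gamma$ for all $j\ge j_0$, and put $\eta=j_0^{-\gamma}$. We prove by induction that
$$m_j\ge\eta j^\gamma+C\qquad(j>C).$$
For $C<j<j_0$, this follows from $m_j\ge j$. For $j\ge j_0$, consider a split in (4) with $i\le j-i$.

- If $i>C$, convexity gives
$$m_i+m_{j-i}\ge\eta2^{1-\gamma}j^\gamma+2C=\eta j^\gamma/\theta+2C.$$
- If $i\le C$, then $m_i\ge i$ and $m_{j-i}\ge m_{j-C}+C-i$, so
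$$m_i+m_{j-i}\ge\eta(j-C)^\gamma+2C\ge\eta j^\gamma/\theta+2C.$$

In both cases, (4) gives $m_j\ge\eta j^\gamma+2\theta C-C\ge\eta j^\gamma+C$. Thus $m_j=\Theta(j^\gamma)$ and $N(n)=\Theta(n^\alpha)$.

**Part (d).** Here $\Psi(u)\sim2u^{1/\beta}$. In any split of $2j$, one part has size at least $j$, so (4) gives $\Psi(m_j)\le m_{2j}\le\Psi(2m_j)$. For large $j$,
$$\beta^{-1}\log m_j\le\log m_{2j}\le\beta^{-1}\log m_j+O(1).$$
Hence $\log m_{2^i}=\Theta(\beta^{-i})$. By monotonicity, $\log m_j=\Theta(j^{\log(1/\beta)/\log2})$, and inverting proves the claim.

**Part (e).** For a subset of $k$ consecutive integers, condition (3) is automatic when $h>k$. Such a set is therefore evasive for $w_k$ exactly when it is evasive for $w$. Covering $\{1,\dots,n\}$ by $\lceil n/k\rceil\le2n/k$ such blocks gives the upper bound.

For the lower bound, place $\lfloor(n+2k)/(3k)\rfloor\ge n/(4k)$ blocks of $k$ integers, with $2k$ unused integers between neighboring blocks. Put a largest $w$-evasive set in each block. For $h\le k$, no $h$-cluster meets two blocks, so the union is evasive for $w_k$. ∎

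## VI. Illustrative Scenario

Take $w(h)=h$ and $n=16$. Recursion (4) gives
$$(m_1,\dots,m_9)=(1,2,3,4,7,10,13,16,25).$$
The worst-case ratio is therefore 8, compared with 3 under exact sensing. An optimal set of targets is $Z=\{1,2,3,4,13,14,15,16\}$.

The eight routes coincide down to row 8. In row 5, the four left routes are in column 6 and the four right routes are in column 11. These two nodes share a cell, so the defender must make its next move without knowing the side. It then has only four further moves. Assets meant for the left targets must already be in columns at most 8, and those meant for the right targets in columns at least 9.

The ambiguity repeats on a smaller scale. In row 1, the left routes are in columns 2 and 3, which again share a cell. All four left targets must be covered at once, and the same holds on the right. Eight units are needed, although only four are ever needed at the final step.

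The next doubling uses $Z\cup(Z+72)$ and forces 16 units on 88 nodes. Asymptotically, each doubling of the force covers a path six times as long, which is the exponent $\log2/\log6$ of Theorem 2(c).

## VII. Conclusions and Future Work

We found the exact worst-case force needed to hold a shortest path against an equally fast attacker, unsplit or tracked by group, when resolution worsens with range. The constant force and the $1/k$ law of [5] persist exactly for bounded errors. Proportional errors produce a Cantor exponent, and errors for which $\sum_h1/(h+w(h))$ converges require a force proportional to the length of the path.

The main remaining question concerns Assumption 2. If a splitting attacker is observed only through anonymous totals in each cell, our lower bound still holds. We have not shown that $N_w(n)Y$ then suffices for general $w$, although [5] gives this for a sensing horizon. Random measurement errors and protected cycles are further directions.

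## References

[1] B. Roberson, "The Colonel Blotto game," *Economic Theory*, vol. 29, pp. 1–24, 2006.

[2] D. Shishika, Y. Guan, M. Dorothy, and V. Kumar, "Dynamic Defender-Attacker Blotto game," in *American Control Conference*, 2022. arXiv:2112.09890.

[3] Y. Guan, D. Shishika, J. R. Marden, M. Dorothy, P. Tsiotras, and V. Kumar, "Dynamic adversarial resource allocation: The dDAB game," arXiv:2304.02172.

[4] B. L. Ferguson, D. Shishika, and J. R. Marden, "Ensuring the defense of paths and perimeters in dynamic Defender-Attacker Blotto games (dDAB) on graphs," in *58th Allerton Conference on Communication, Control, and Computing*, 2022.

[5] A. K. Chen, B. L. Ferguson, D. Shishika, M. Dorothy, J. R. Marden, G. J. Pappas, and V. Kumar, "Path defense in dynamic Defender-Attacker Blotto games (dDAB) with limited information," arXiv:2204.04176, 2022.

[6] G. Rote, "Pursuit-evasion with imprecise target location," in *ACM-SIAM Symposium on Discrete Algorithms*, 2003.

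[7] K. Klein and S. Suri, "Trackability with imprecise localization," arXiv:1312.6573, 2013.

[8] F. V. Fomin, P. A. Golovach, and D. Lokshtanov, "Guard games on graphs: Keep the intruder out!" *Theoretical Computer Science*, vol. 412, 2011.

[9] N. Cohen, F. Mc Inerney, N. Nisse, and S. Pérennes, "Study of a combinatorial game in graphs through linear programming," in *International Symposium on Algorithms and Computation*, 2017.

[10] Y. Bartal, N. Linial, M. Mendel, and A. Naor, "On metric Ramsey-type phenomena," *Annals of Mathematics*, vol. 162, pp. 643–709, 2005.

[11] M. Aigner and M. Fromme, "A game of cops and robbers," *Discrete Applied Mathematics*, vol. 8, pp. 1–12, 1984.
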